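# PENALIZED LIKELIHOOD DENSITY ESTIMATION: EQUIVALENCE WITH THE KERNEL METHOD WITHOUT SMOOTHNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

We study the density estimate obtained by penalizing the likelihood with the integrated squared $m$th derivatives of the log density, in $d<2m$ dimensions, on a cube or on the whole space. For any sequence of data sets and smoothing parameters $\lambda\to0$, the estimate converges in $L^1$ to a density $f$ if and only if the normal kernel estimate with bandwidth $\lambda^{1/2m}$ does. No further assumption is needed on a cube, on the line, or in two or three dimensions with $m$ even. In the other cases all our results assume a logarithmic moment condition. Strong consistency follows for independent observations, under conditions on $\lambda$ that are also necessary unless $\log f$ is a polynomial of degree below $m$. Under the same conditions, at almost every point where $f>0$, the estimate is a variable kernel estimate up to a second order remainder. For log densities on a cube with Hölder smoothness at most $m$, it attains the minimax $L^1$ rate, and corrupting a fraction $\alpha$ of the data adds only $O(\alpha)$ to the error bound.

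*Key words and phrases.* Density estimation, penalized maximum likelihood, universal consistency, variable kernel, roughness penalty, robustness.

## 1. Introduction

Suppose that a probability density $f$ on a region $\Omega\subset\mathbb R^d$ is to be estimated from observations $X_1,\dots,X_n$ with empirical distribution $Q$. Fix an integer $m>d/2$ and a smoothing parameter $\lambda>0$. The maximum penalized likelihood estimate is $\hat f=\exp\hat g$, where $\hat g$ minimizes

$$(1.1)\qquad L(g)=\tfrac12\lambda\int_\Omega|\nabla^mg|^2+\int_\Omega e^g-\int g\,dQ .$$

Here $\nabla^mg$ is the array of all $d^m$ partial derivatives of order $m$. The middle term makes $\hat f$ integrate to one. Roughness penalties for densities go back to Good and Gaskins (1971), and penalties on the logarithm to Leonard (1978) and Silverman (1982), to whom the form (1.1) is due. For recent variants see Bamio and de Uña-Álvarez (2026) and Hou et al. (2026).

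Silverman (1984) proved that the spline smoother in regression is asymptotically a kernel smoother with variable bandwidth. In his last section he argued heuristically, for smooth positive densities on a finite interval, that the same should be true of $\hat f$. Written for general $d$, his approximation is

$$(1.2)\qquad \hat f(x)\approx\frac1{n\,h(x)^d}\sum_{i=1}^n\kappa\Big(\frac{x-X_i}{h(x)}\Big),\qquad h(x)=\{\lambda/f(x)\}^{1/2m},$$

where $\kappa$ has Fourier transform $(1+|\xi|^{2m})^{-1}$. The regression theory has since been much developed; see Nychka (1995), Eggermont and LaRiccia (2006), and Shang and Cheng (2013).

If penalized likelihood really is a kernel method, it should share the basic guarantee of such methods. Devroye (1983) showed that a kernel estimate with bandwidth $h$ is consistent in $L^1$, *whatever the density*, exactly when $h\to0$ and $nh^d\to\infty$. The theory of (1.1) known to us is much narrower. Silverman (1982), Cox and O'Sullivan (1990), Gu and Qiu (1993), and Eggermont and LaRiccia (2001) all assume that $\log f$ is smooth. An arbitrary density may be unbounded, may vanish on a set that meets every ball in positive measure, and may have infinite entropy. There is then no smooth function about which to expand, and the minimum of (1.1) may diverge.

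We prove that $\hat f$ nevertheless converges in $L^1$ exactly when a kernel estimate does, provided $\lambda\to0$. The statement is deterministic, so it applies to any mechanism for generating the data or choosing $\lambda$. It needs no condition on $f$ when $\Omega$ is a cube or the line, or when $d\le3$ and $m$ is even. In the remaining cases a logarithmic moment is enough.

Section 2 states this equivalence and the resulting analogue of Devroye's theorem. Section 3 explains the idea of the proof, and Section 4 gives the details. In Section 5 we establish (1.2) at almost every point where $f>0$. Section 6 treats rates of convergence and contaminated data, for smooth log densities on the cube.

## 2. The equivalence with kernel estimation: assumptions and results

Throughout, $m>d/2$ is an integer, and $\Omega$ is either $(0,1)^d$ or $\mathbb R^d$. Densities on $\Omega$ are extended by zero. The functional (1.1) is minimized over continuous $g$ whose weak derivatives of order $m$ are square integrable. We allow $Q$ to be any finitely supported probability measure on $\Omega$. For degenerate data there may be no minimizer, and $\hat f$ is then taken to be some fixed density.

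No tail condition will be required if

$$(2.1)\qquad \Omega\text{ is the cube,}\quad\text{or}\quad d=1,\quad\text{or}\quad d\le3\text{ and }m\text{ is even}.$$

This covers the second derivative penalty in every dimension in which it is available. In other cases we use the logarithmic moment

$$\ell(Q)=\int\log(1+|x|)\,dQ(x).$$

Let $K$ be the standard normal density on $\mathbb R^d$. For any kernel $\psi$ write $\psi_h(x)=h^{-d}\psi(x/h)$.

**THEOREM A.** *Let $f$ be any density on $\Omega$, let $Q_n$ be any finitely supported probability measures on $\Omega$, and let $\lambda_n\to0$. If (2.1) fails, assume that $\lambda_n\ell(Q_n)\to0$. Put $h_n=\lambda_n^{1/2m}$. The following are equivalent:*

(a) $\int|K_{h_n}*Q_n-f|\to0$;

(b) *the minimizer of (1.1) for $Q_n$ and $\lambda_n$ exists for all large $n$, and $\int|\hat f_n-f|\to0$.*

For independent observations this has the following consequence.

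**THEOREM B.** *Let $X_1,X_2,\dots$ be independent with any density $f$ on $\Omega$. If (2.1) fails, assume that $E\log(1+|X_1|)<\infty$. Let $\lambda_n$ be nonrandom.*

(i) *If*

$$(2.2)\qquad \lambda_n\to0\quad\text{and}\quad n\lambda_n^{d/2m}\to\infty,$$

*then $\int|\hat f_n-f|\to0$ almost surely. If (2.1) also holds, then for each $\varepsilon>0$ there is $c>0$ such that $\Pr(\int|\hat f_n-f|>\varepsilon)\le e^{-cn}$ for all large $n$.*

(ii) *Conversely, suppose that $\int|\hat f_n-f|\to0$ in probability. Then $n\lambda_n^{d/2m}\to\infty$. Moreover $\lambda_n\to0$, unless $\log f$ is almost everywhere equal to a polynomial of degree below $m$.*

Theorem A also applies in the following two situations, under the assumptions on $X_1,X_2,\dots$ made in Theorem B.

(i) *Automatic smoothing.* Suppose that $\lambda_n$ depends on the data in any way, and that (2.2) holds almost surely. Kernel estimates are then strongly consistent (Devroye and Györfi, 1985, Chapter 6; one passes from compactly supported kernels to $K$ by approximation in $L^1$). Hence so is $\hat f_n$.

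(ii) *Gross errors.* Suppose that (2.1) and (2.2) hold, and that $o(n)$ of the observations are moved to arbitrary points of $\Omega$. The kernel estimate changes by $o(1)$ in $L^1$. Hence $\hat f_n$ remains strongly consistent, however distant the new points are.

## 3. Why should a nonlinear estimate be local?

The minimizer of (1.1) satisfies

$$(3.1)\qquad \lambda(-\Delta)^m\hat g+e^{\hat g}=Q\quad\text{in }\Omega.$$

Second order equations of this kind obey a maximum principle and contract $L^1$ distances (Brezis and Strauss, 1973). That theory is unavailable when $m\ge2$.

Suppose that near $x$ the data resemble a constant density $a$, and put $v=\hat g-\log a$. Then (3.1) becomes

$$\lambda(-\Delta)^mv+a\,\frac{e^v-1}{v}\,v=Q-a .$$

If $v$ is small, this is nearly the spline smoothing equation for design density $a$, and (1.2) follows. But the argument is circular. Where $v$ is large and negative, the effective design density is small and the effective bandwidth is large. Distant data might then keep $v$ large and negative.

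The circle is broken by the elementary inequality

$$(3.2)\qquad \frac{e^v-1}{v}\ge\frac1{1+|v|}.$$

It limits the effective bandwidth to about $\{\lambda(1+|v|)/a\}^{1/2m}$. The very crude bound $v=o(1/\lambda)$ therefore already makes the equation local on a fixed neighbourhood of $x$. Locality improves the bound on a smaller neighbourhood, and the step can be repeated down to the scale $(\lambda/a)^{1/2m}$. Each step uses only local averages of the data. By Lebesgue's differentiation theorem, those of any density behave well at almost every point.

Iteration over scales is familiar from elliptic regularity theory (Campanato, 1965). Energy arguments for localizing solutions of higher order equations with sublinear absorption were given by Bernis (1984). To obtain the crude bound without tail conditions we use the hole-filling device of Widman (1971).

## 4. Proof of the equivalence, with remarks

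We begin with notation. Put $\nu=m-d/2\ge\frac12$ and $\langle u,v\rangle=\int_\Omega\nabla^mu\cdot\nabla^mv$. Let $B(x,r)$ be the open cube with centre $x$ and side $2r$. Write $\Omega(x,r)=\Omega\cap B(x,r)$ and $\Omega_R=\Omega(0,R)$. The letters $c$ and $C$ denote positive constants which may change from line to line.

For $x\in\Omega$ and $0<r\le1$ define

$$\|v\|_{x,r}^2=\sum_{k=0}^mr^{2k-d}\int_{\Omega(x,r)}|\nabla^kv|^2 .$$

The set $\Omega(x,r)$ is a box with sides between $r$ and $2r$. The usual embedding, interpolation and Poincaré inequalities for the Sobolev space $H^m$ (Adams, 1975) therefore hold with uniform constants after rescaling. In particular, for $y,z\in\Omega(x,r)$,

$$(4.1)\qquad |v(y)|\le C\|v\|_{x,r},\quad |v(y)-v(z)|\le C\|v\|_{x,r}\Big(\frac{|y-z|}r\Big)^{1/2},\quad \|uv\|_{x,r}\le C\|u\|_{x,r}\|v\|_{x,r}.$$

Let $\mathcal T(x,r)$ consist of the functions in $H^m(\Omega)$ that vanish outside a compact subset of $B(x,r)$. They need not vanish on the boundary of $\Omega$. For a linear functional $\rho$ put

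$$[\rho]_{x,r}=r^{-d}\sup\{|\rho(\phi)|:\ \phi\in\mathcal T(x,r),\ \|\phi\|_{x,r}\le1\}.$$

Measures and functions act by integration. For a signed measure, (4.1) gives

$$(4.2)\qquad [\rho]_{x,r}\le Cr^{-d}|\rho|(B(x,r)).$$

If $r\le r'\le tr$ and $r'\le1$, then $[\rho]_{x,r}\le C_t[\rho]_{x,r'}$ and $\|v\|_{x,r}\le C_t\|v\|_{x,r'}$.

Finally, $M$ is the Hardy–Littlewood maximal operator over cubes. The set $\{MF>t\}$ has measure at most $Ct^{-1}\int|F|$ (Stein, 1970, Chapter 1).

The first lemma supplies the crude bound. It assumes that, for some $R_0\ge2$ and $\gamma>0$,

$$(4.3)\qquad \int_{\Omega_{R_0}}|p|\,dQ\ge\gamma\sup_{\Omega_{R_0}}|p|\quad\text{for all polynomials }p\text{ of degree below }m.$$

For a function $g$, and $R\le\infty$, write

$$J_R=\int_{\Omega_R}|\nabla^mg|^2,\qquad S_R=\lambda J_R+\int_{\Omega_R}|g|\,dQ .$$

**LEMMA 1.** *Assume (4.3). Then (1.1) has a unique minimizer, $\int\hat f=1$, and*

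$$(4.4)\qquad \lambda\langle\hat g,\phi\rangle+\int\hat f\phi=\int\phi\,dQ\quad\text{for all }\phi\in H^m(\Omega).$$

*For $g=\hat g$ and all $R\ge R_0$,*

$$(4.5)\qquad S_R\le C\{\lambda+\log(R+1/\lambda)+\ell(Q)\},$$

*where $C$ depends only on $d,m,R_0,\gamma$. Under (2.1) the term $\ell(Q)$ may be omitted.*

PROOF. Consider any $g$ with $L(g)<\infty$. Put $I=\int e^g$ and $W=\|g\|_{H^m(\Omega_{R_0})}$. By the Poincaré inequality, $g$ is within $CR^mJ_R^{1/2}$ of a polynomial of degree below $m$, in the norm of $H^m(\Omega_R)$. Together with (4.3) this gives, for $R\ge R_0$,

$$(4.6)\qquad W\le C\{(S_R/\lambda)^{1/2}+S_R\},\qquad \|g\|_{H^m(\Omega_R)}\le CR^C(W+J_R^{1/2}).$$

By (4.1), $g\ge g(x)-1$ within distance $c(1+\|g\|_{x,1})^{-2}$ of $x$. Integrating $e^g$ over this neighbourhood shows that

$$(4.7)\qquad g^+(x)\le C\log(2+I+\|g\|_{x,1}).$$

The function $g_*=-\frac12(d+1)\log(1+|x|^2)$ has $L(g_*)\le C\{1+\lambda+\ell(Q)\}$, because $2m>d$. If $L(g)\le L(g_*)$, then (4.6) and (4.7) give

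$$\tfrac12(S_\infty+I)\le L(g)+2\int g^+dQ\le C\{1+\lambda+\ell(Q)+\log(2+1/\lambda+S_\infty+I)\}.$$

Hence $S_\infty+I\le C\{\lambda+\ell(Q)+\log(2+1/\lambda)\}$.

A minimizing sequence is therefore bounded in each $H^m(\Omega_R)$. A subsequence converges weakly in these spaces and locally uniformly. Its limit is a minimizer, by lower semicontinuity and Fatou's lemma, and strict convexity gives uniqueness. Varying by constants gives $\int\hat f=1$, and varying by $\phi$ gives (4.4). This proves (4.5). On the cube $\ell(Q)$ is bounded, so it can be omitted.

Now let $\Omega=\mathbb R^d$, assume (2.1), and take $g=\hat g$. We claim that

$$(4.8)\qquad \sup_{\Omega_R}|g|\le CR^\nu\{J_R^{1/2}+(1+W)R^{-1/2}\}.$$

For $d=1$ this is Taylor's formula at the origin. For $d=2$ or $3$, the Poincaré and Sobolev inequalities give a polynomial $p$ of degree below $m$ with

$$|\nabla^k(g-p)|\le CR^{\nu-k}J_R^{1/2}\quad\text{on }\Omega_R,\qquad 0\le k\le m-2.$$

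For these $k$ we also have $|\nabla^kg(0)|\le CW$ and $k\le\nu-\frac12$. So $g-p$, and the terms of $p$ of degree at most $m-2$, obey the bound (4.8). The remaining part $q$ of $p$ is homogeneous of odd degree. Therefore $\sup_{\Omega_R}|q|\le CR^{-d}\int_{\Omega_R}q^+$. Since $q^+\le g^++|g-q|$ and $\int g^+\le\int e^g=1$, the claim follows.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $\Omega_R$, supported in $\Omega_{3R/2}$, and with $|\nabla^k\chi|\le CR^{-k}$. Put $\phi=\chi g$ in (4.4). Bounding the derivatives of $g$ of order below $m$ by interpolation and (4.8), we obtain

$$S_R\le C\lambda(J_{2R}-J_R)^{1/2}\{J_{2R}^{1/2}+(1+W)R^{-1/2}\}+2\sup_{\Omega_{3R/2}}g^++\int_{\Omega_{2R}}g^-e^g .$$

We have $g^-e^g\le te^g+e^{-t/2}$ for every $t\ge0$. Taking $t=2d\log R$ bounds the last term by $C\log R$. By (4.6) and (4.7), the middle term is at most

$$C\log(R+W+S_{2R}/\lambda)\le C\log(R+W+1/\lambda)+\tfrac14S_{2R}.$$

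The first term is at most $\frac14S_R+C(S_{2R}-S_R)+\lambda(1+W)^2/R$. Consequently

$$S_R\le C(S_{2R}-S_R)+Ce(R),\qquad e(R)=\lambda(1+W)^2/R+\log(R+W+1/\lambda).$$

Adding $CS_R$ to both sides gives $S_R\le\theta S_{2R}+e(R)$ with $\theta<1$. Since $S_\infty$ is finite, iteration gives $S_R\le Ce(R)$.

Apply this with $R+(1+W)^2$ in place of $R$. Since $S_R$ increases with $R$,

$$S_R\le C\{\lambda+\log(R+W+1/\lambda)\}.$$

Finally $W\le C(S_R+1/\lambda)$ by (4.6), so $W$ can be removed from the logarithm. □

**COROLLARY.** *Suppose that $Q_n$ converges weakly to a distribution $P$ with nonzero absolutely continuous part. Then (4.3) holds for all large $n$, with fixed $R_0$ and $\gamma$. If also $\lambda_n\to0$, and either (2.1) holds or $\lambda_n\ell(Q_n)\to0$, then*

$$(4.9)\qquad \lambda_n\|\hat g_n\|_{H^m(\Omega_R)}\to0\quad\text{for each finite }R.$$

PROOF. Choose a continuous compactly supported $\chi$, with $0\le\chi\le1$, that has positive integral under the absolutely continuous part of $P$. Then $\int\chi|p|\,dP$ is a norm on the polynomials of degree below $m$, and $\int\chi|p|\,dQ_n$ converges to it uniformly on their unit sphere. This gives (4.3). Now use (4.5) and (4.6). □

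The next result is the central step. It carries the crude bound down to the scale of the local bandwidth.

**PROPOSITION 1.** *Let $x\in\Omega$, $a>0$, $0<r_0\le1$ and $h_a=(\lambda/a)^{1/2m}$. Suppose that $v\in H^m(\Omega(x,r_0))$, a bounded function $w\ge0$ and a linear functional $\rho$ satisfy*

$$(4.10)\qquad \lambda\langle v,\phi\rangle+\int w(e^v-1)\phi=\rho(\phi)\quad\text{for all }\phi\in\mathcal T(x,r_0).$$

*Put $y(r)=(h_a/r)^{2m}\|v\|_{x,r}$. For each $N\ge1$ there are $\varepsilon>0$ and $C$, depending only on $d,m,N$, with the following property. Assume that $h_a\le\varepsilon r_0$ and $y(r_0)\le\varepsilon$, and that for every $r\in[h_a,r_0]$*

$$[\rho]_{x,r}\le\varepsilon a,\qquad\text{and either }w\ge a\text{ or }[w-a]_{x,r}\le\varepsilon a.$$

*Then, for every such $r$,*

$$(4.11)\qquad y(r)\le C\Big\{(r/r_0)^Ny(r_0)+a^{-1}\sup_{r\le s\le r_0}(r/s)^N[\rho]_{x,s}\Big\}.$$

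PROOF. We first pass from $r$ to $r/4$. Let $0<\delta<\frac14$. Suppose that $h_a\le\delta r$, that $y=y(r)\le\delta$, and that the condition on $w$ holds at $r$ with $\delta$ in place of $\varepsilon$. Put $b=[\rho]_{x,r}/a$.

Change variables by setting $U(z)=(h_a/r)^{2m}v(x+rz)$, and let $G_t$ be the image of $\Omega(x,tr)$. Then $\|U\|_{H^m(G_1)}=y$. Dividing (4.10) by $ar^d$ gives, for the rescaled test functions,

$$(4.12)\qquad \Big|\int\nabla^mU\cdot\nabla^m\phi+\int VU\phi\Big|\le b\|\phi\|_{H^m(G_1)},\qquad V=\Big(\frac r{h_a}\Big)^{2m}\frac wa\,\frac{e^v-1}v .$$

By (3.2) and (4.1),

$$V\ge\frac{w/a}{(h_a/r)^{2m}+|U|}\ge\frac c\delta\,\frac wa .$$

Take $\phi=\chi U$ in (4.12), where $\chi\ge0$ is a fixed smooth function equal to one on $B(0,\frac12)$ and supported in $B(0,1)$. This gives $\int\chi VU^2\le Cy(y+b)$. The condition on $w$ and the last inequality in (4.1) give $\int\chi U^2\le\int\chi(w/a)U^2+C\delta y^2$. Hence

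$$\|U\|_{L^2(G_{1/2})}\le C\delta^{1/2}(y+b).$$

By interpolation, $\|U\|_{H^{m-1}(G_{1/2})}\le C\delta^{1/2m}(y+b)$.

Next take $\phi(z)=\chi(2z)U(z)$ in (4.12) and discard the nonnegative term containing $V$. Leibniz's rule gives

$$\int_{G_{1/4}}|\nabla^mU|^2\le Cy\|U\|_{H^{m-1}(G_{1/2})}+Cby .$$

Altogether $y(r/4)^2\le C\delta^{1/2m}(y+b)^2+Cby$. Put $\theta=\frac12\,4^{-N}$. We can now fix $\delta$ and $C_1\ge1$, depending only on $d,m,N$, so that

$$(4.13)\qquad y(r/4)\le\theta y(r)+C_1[\rho]_{x,r}/a .$$

Take $\varepsilon=\delta/(2C_1)$ and $r_j=4^{-j}r_0$. If $y(r_j)\le\delta$ and $r_j\ge h_a/\delta$, then (4.13) gives $y(r_{j+1})\le\delta$. The step can thus be repeated until the first radius below $h_a/\delta$ is reached. Up to and including that radius,

$$y(r_j)\le\theta^jy(r_0)+C_1a^{-1}\sum_{i<j}\theta^{j-1-i}[\rho]_{x,r_i}.$$

This implies (4.11) at these radii. Every $r\in[h_a,r_0]$ satisfies $r\le r_j\le r/\delta$ for one of them, and then $y(r)\le Cy(r_j)$. □

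By (4.1), $|v(x)|\le Cy(h_a)$, so (4.11) bounds $v(x)$ itself.

To apply the proposition we relate $[\,\cdot\,]$ to the error of a kernel estimate. Let $P$ have density $f$, and let $0<h\le1$. Define

$$(4.14)\qquad F(y)=[Q-P]_{y,h}\quad(y\in\Omega),\qquad \Gamma_h(Q)=\int_\Omega F,$$

and put $F=0$ outside $\Omega$.

**LEMMA 2.** (i) *For $x\in\Omega$ and $h\le r\le1$,*

$$[Q-P]_{x,r}\le Cr^{-d}\int_{B(x,2r)}F\le C\,MF(x).$$

(ii) *Condition* (a) *of Theorem A implies that $\Gamma_{h_n}(Q_n)\to0$.*

PROOF. (i) Take a smooth $\psi\ge0$, supported in $B(0,1)$, with $\psi\ge1$ on $B(0,\frac12)$. For $t,y\in\Omega$ put

$$\psi^y(t)=\psi\Big(\frac{t-y}h\Big)\Big/\int_\Omega\psi_h(t-z)\,dz .$$

The denominator is at least $2^{-d}$, so $|\nabla^k\psi^y|\le Ch^{-k}$. Also $h^{-d}\int_\Omega\psi^y(t)\,dy=1$. For $\phi\in\mathcal T(x,r)$, interpolation and (4.1) give

$$\|\phi\psi^y\|_{y,h}\le C\{\sup|\phi|+h^\nu\|\nabla^m\phi\|_{L^2}\}\le C\|\phi\|_{x,r}.$$

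Apply $Q-P$ to the identity $\phi=h^{-d}\int_{\Omega(x,2r)}\phi\psi^y\,dy$ to obtain (i).

(ii) The kernels $\psi$ for which $\int|\psi_{h_n}*(Q_n-P)|\to0$ form a closed translation invariant subspace of $L^1$. It contains $K$, whose Fourier transform has no zeros. By Wiener's tauberian theorem it is all of $L^1$.

Fix $0<\eta<1$. Let $\bar f_n$ be the convolution of $Q_n$ with the uniform density on $B(0,\eta h_n)$. It follows that $\int|\bar f_n-f|\to0$. Extend any $\phi\in\mathcal T(y,h_n)$ with $\|\phi\|_{y,h_n}\le1$ to $\mathbb R^d$ by composing it with the nearest point projection onto $\bar\Omega$. By (4.1),

$$\Big|\int\phi\,d(Q_n-P)\Big|\le C\eta^{1/2}Q_n(B(y,2h_n))+C\int_{B(y,2h_n)}|\bar f_n-f| .$$

Take the supremum over $\phi$, divide by $h_n^d$, and integrate over $y$. This gives $\limsup\Gamma_{h_n}(Q_n)\le C\eta^{1/2}$, and $\eta$ is arbitrary. □

The last lemma is needed only for the implication from (b) to (a).

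**LEMMA 3.** *Let $E\subset E'$ be concentric Euclidean balls with radii $R$ and $2R$. Let each $v_n$ be bounded and continuous on $E'$. Suppose that $e^{v_n}\to1$ in $L^1(E')$, and that the $(-\Delta)^mv_n$ are measures on $E'$ with uniformly bounded total variation. Then $v_n\to0$ in $L^1(E)$.*

PROOF. Since $2m>d$, the fundamental solution of $(-\Delta)^m$ is continuous. Convolving it with the given measures, we write $v_n=u_n+p_n$, where the $u_n$ are uniformly bounded on $E'$ and $\Delta^mp_n=0$. In particular $\int_{E'}p_n^+\le C$.

We use two classical facts about solutions of $\Delta^mp=0$ (Aronszajn, Creese and Lipkin, 1983). One is the interior estimate $\sup_E|p|\le C\int_{E'}|p|$. The other is Pizzetti's formula, by which the mean of $p$ over the concentric ball of radius $r$ is a polynomial in $r$ of degree at most $2m-2$. Extrapolating this polynomial from $[R/2,R]$ to $2R$ gives $|\int_{E'}p|\le C\int_E|p|$. Since $|p|=2p^+-p$,

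$$\sup_E|p_n|\le C+C\int_E|p_n| .$$

Now $v_n\to0$ in measure, so $|p_n|\le C$ outside a set whose measure tends to zero. The last integral is therefore at most $C+o(1)\sup_E|p_n|$. Hence the $v_n$ are uniformly bounded on $E$, and the result follows. □

PROOF OF THEOREM A. For any density $q$ we have $\int|q-f|=2\int(f-q)^+$, so only points where $f>0$ matter. In each direction it suffices to prove convergence along a further subsequence of an arbitrary subsequence.

Assume (a). Then $Q_n\to P$ weakly, so $\hat g_n$ exists for large $n$ and (4.9) holds. Let $F_n$ be defined by (4.14) for $Q_n$ and $h_n$. By Lemma 2, $MF_n\to0$ in measure, and hence almost everywhere along a subsequence.

Fix a Lebesgue point $x\in\Omega$ of $f$ with $a=f(x)>0$ and $MF_n(x)\to0$. Put $\omega(r)=r^{-d}\int_{\Omega(x,r)}|f-a|$, which tends to zero with $r$. By (4.4), equation (4.10) holds with

$$v=\hat g_n-\log a,\qquad w=a,\qquad \rho=Q_n-a.$$

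The ratio $h_a/h_n$ is constant. Lemma 2 and (4.2) therefore give

$$[\rho]_{x,r}\le C_a\,MF_n(x)+C\omega(r),\qquad h_a\le r\le1 .$$

Take $N=1$, and fix $r_0$ so that $C\omega(r)\le\varepsilon a/2$ for $r\le r_0$. By (4.9), $y(r_0)\to0$. Proposition 1 thus applies for large $n$, and gives

$$|v(x)|\le C_a\Big\{y(r_0)+MF_n(x)+\sup_{h_a\le s\le r_0}(h_a/s)\,\omega(s)\Big\}\to0 .$$

So $\hat f_n\to f$ almost everywhere on $\{f>0\}$. Dominated convergence gives (b).

Assume (b), and pass to a subsequence along which $M(\hat f_n-f)\to0$ almost everywhere. Let $\psi$ be a smooth symmetric density supported in a ball $E$ centred at the origin. For each $x$ define $\tau_n^x(A)=h_n^{-d}Q_n(x+h_nA)$. When $f(x)>0$ put $v_n(z)=\hat g_n(x+h_nz)-\log f(x)$. By (4.4), for large $n$,

$$(-\Delta)^mv_n+f(x)e^{v_n}=\tau_n^x\quad\text{on }E'.$$

For almost every such $x$ we have $e^{v_n}\to1$ in $L^1(E')$.

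Fix $t>0$. Along the indices for which $\tau_n^x(E')\le t$, Lemma 3 applies. Integrating the equation against $\psi$ then gives $\psi_{h_n}*Q_n(x)\to f(x)$. By Fubini's theorem, the set $\{x:\tau_n^x(E')>t\}$ has Lebesgue measure at most $|E'|/t$. Its $P$-measure is therefore small, uniformly in $n$, when $t$ is large. Dominated convergence now gives $\int(f-\psi_{h_n}*Q_n)^+\to0$. Approximating $K$ in $L^1$ by such $\psi$ proves (a). □

PROOF OF THEOREM B. Let $P_n$ be the empirical distribution. Devroye (1983) proved the following for every density $f$. If $\int|K_{h_n}*P_n-f|\to0$ in probability, then $h_n\to0$ and $nh_n^d\to\infty$. Conversely, under these two conditions, the probability that this error exceeds any fixed $\delta>0$ decreases exponentially in $n$.

If (2.1) fails, $\ell(P_n)$ is almost surely bounded, by the strong law. The first claim in (i) therefore follows from Theorem A. Under (2.1), Theorem A also shows that for each $\varepsilon$ there is a $\delta$ with the following property: for every $Q$, the inequalities $\lambda\le\delta$ and $\int|K_{\lambda^{1/2m}}*Q-f|\le\delta$ imply $\int|\hat f-f|\le\varepsilon$. This gives the exponential bound.

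For (ii), note first that by the Corollary the minimizer almost surely exists for all large $n$. Suppose that $n\lambda_n^{d/2m}$ is bounded along a subsequence. Then $\lambda_n\to0$ along it, and along a further subsequence $\int|\hat f_n-f|\to0$ almost surely. By Theorem A the kernel estimate converges along this subsequence too. Using bandwidth $n^{-1/2d}$ at all other indices contradicts Devroye's theorem.

Now suppose that $\lambda_n\ge c$ along a subsequence. Passing to further subsequences, choose a realization for which $P_n\to P$ weakly and $\hat f_n\to f$ in $L^1$ and almost everywhere. If (2.1) fails, we may also require $\ell(P_n)$ to be bounded. Lemma 1 gives $J_R\le C\log R$ for $R\ge R_0$, uniformly in large $n$.

On $\Omega_R$ the function $\hat g_n$ is thus a polynomial of degree below $m$ plus a term bounded in $H^m$. For large $R$ the polynomials are bounded too, because $\hat g_n$ has a finite limit on a subset of positive measure. A subsequence of $\hat g_n$ therefore converges locally uniformly, and weakly in each $H^m(\Omega_R)$, to a function $g$ with $e^g=f$ almost everywhere.

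Dividing (4.4) by $\lambda_n$ and taking limits gives $\langle g,\phi\rangle=0$ for all $\phi\in C_c^\infty(\mathbb R^d)$. On the cube these functions are dense in $H^m(\Omega)$, so $\nabla^mg=0$. On $\mathbb R^d$, each derivative of $g$ of order $m$ is a tempered solution of $\Delta^mp=0$, and hence a polynomial. Since $\int_{\Omega_R}p^2\le C\log R$, it vanishes. □

REMARKS.

1. The tails of the data enter only through Lemma 1. We do not know whether the logarithmic moment condition can be dropped when (2.1) fails. It is not used in passing from (b) to (a).

2. Our constant $c$ in Theorem B may depend on $f$ as well as on $\varepsilon$.

3. The normal density in Theorem A can be replaced by any probability density whose Fourier transform has no zeros.

## 5. The variable kernel at a single point

Convergence in $L^1$ does not detect the dependence of the bandwidth on $f(x)$. We now show that this dependence is exactly the one in (1.2).

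Let $P$ be any distribution on $\Omega$, possibly with a singular part, and let $f$ be the density of its absolutely continuous part. By the differentiation theorem for measures, almost every $x$ with $a=f(x)>0$ satisfies

$$(5.1)\qquad \omega(r)=r^{-d}|P-a|(\Omega(x,r))\to0\quad\text{as }r\to0.$$

Here $|P-a|$ is the total variation of the difference between $P$ and $a$ times Lebesgue measure. In this section $h=(\lambda_n/a)^{1/2m}$, and $\tilde f_n(x)=\kappa_h*P_n(x)$ is the right side of (1.2). For any fixed $N\ge1$ put

$$b_n=h^N+\sup_{h\le r\le1}(h/r)^N\omega(r),$$

which tends to zero with $\lambda_n$.

**THEOREM C.** *Let $X_1,X_2,\dots$ be independent with distribution $P$, where $\ell(P)<\infty$ if (2.1) fails. Let $x\in\Omega$ satisfy (5.1) with $a=f(x)>0$, and let the nonrandom $\lambda_n$ satisfy (2.2). Put $\sigma_n=(nh^d)^{-1/2}$. Then*

$$(5.2)\qquad \hat f_n(x)-f(x)=O_p(b_n+\sigma_n),\qquad \hat f_n(x)-\tilde f_n(x)=O_p(b_n^2+\sigma_n^2).$$

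*If also $\lambda_n=O(n^{-\delta})$ for some $\delta>0$, there are constants $a_n\to f(x)$ such that*

$$(5.3)\qquad \hat f_n(x)-a_n=\tilde f_n(x)-E\tilde f_n(x)+o_p(\sigma_n),$$

*and $\{\hat f_n(x)-a_n\}/\sigma_n$ is asymptotically normal with mean zero and variance $f(x)\int\kappa^2$.*

REMARK. Suppose that $P$ has a density which is Hölder continuous at $x$ with exponent $\beta\le1$. Then $b_n=O(h^\beta)$, and (5.2) shows that $\hat f_n(x)-\tilde f_n(x)=o_p(\sigma_n)$ whenever $nh^{d+4\beta}\to0$. This includes the usual choice $h\asymp n^{-1/(2\beta+d)}$.

PROOF. Evaluation at $t$ is a functional on the inner product space $\mathcal T(x,r)$. Its norm is at most $C$, and it is zero unless $t\in B(x,r)$. By independence,

$$(5.4)\qquad E[P_n-P]_{x,r}^2\le Cn^{-1}r^{-2d}P(B(x,r)).$$

Summing over dyadic radii gives $\sup_{h\le r\le1}[P_n-P]_{x,r}=O_p(\sigma_n)$.

Apply Proposition 1 with $v=\hat g_n-\log a$, $w=a$ and $\rho=P_n-a$. Equation (4.4) implies

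$$[\hat f_n-a]_{x,r}\le[P_n-a]_{x,r}+a\,y(r).$$

By (4.9), $y(r_0)\to0$ almost surely for each fixed $r_0$. In view of (4.2), (4.11) and (5.1), we can fix $r_0$, with $B(x,r_0)\subset\Omega$, so that with probability tending to one the proposition applies and

$$(5.5)\qquad [\hat f_n-a]_{x,r}\le\varepsilon a\quad\text{for }h\le r\le r_0 .$$

We work on this event. Put

$$D=h^N+\sup_{h\le r\le r_0}(h/r)^N[P_n-a]_{x,r}=O_p(b_n+\sigma_n).$$

Regard $v$ as a function of $z=(t-x)/h$, and let $R=r_0/h$ and $k=N+2m$. From now on constants may depend on $a$ and $r_0$. Then

$$(5.6)\qquad \sup_{B(0,s)}|v|\le Cs^kD,\qquad \int_{B(0,s)}|e^v-1|\le Cs^{d+k}D\qquad(1\le s\le R/2).$$

The first bound comes from (4.11), and it proves the first part of (5.2). The second bound follows from the first if $s^kD\le1$. Otherwise it follows from $\int_{B(0,s)}e^v\le Cs^d$, which is a consequence of (5.5).

The Fourier transform of $\kappa$ extends analytically to a tube about $\mathbb R^d$, where it is $O((1+|\xi|)^{-2m})$. Hence $e^{c|z|}\nabla^j\kappa\in L^2$ for $j\le m$, and $|\kappa(z)|\le Ce^{-c|z|}$. Also $\int\kappa=1$, and

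$$(5.7)\qquad \int\nabla^m\phi\cdot\nabla^m\kappa+\int\phi\kappa=\phi(0)\quad\text{for }\phi\in H^m(\mathbb R^d).$$

Let $\chi$ be a smooth cutoff equal to one on $B(0,R/4)$ and supported in $B(0,R/2)$. Testing the rescaled form of (4.4) with $\chi\kappa$ gives

$$\int\nabla^mv\cdot\nabla^m(\chi\kappa)+\int e^v\chi\kappa=\tilde f_n(x)/a+O(e^{-cR}).$$

Since $y(r_0)\le\varepsilon$, the norm of $v$ in $H^m(B(0,R))$ is bounded by a power of $R$. Moving $\chi$ from $\kappa$ to $v$ in the first integral therefore costs $O(e^{-cR})$. Use (5.7) with $\phi=\chi v$, and write $\Psi(t)=e^t-1-t$. We obtain

$$(5.8)\qquad Z_n:=\frac{\hat f_n(x)-\tilde f_n(x)}a=\Psi(v(0))-\int\Psi(v)\chi\kappa+O(e^{-cR}).$$

Now $0\le\Psi(t)\le|t|\,|e^t-1|$. Summing (5.6) over dyadic shells gives $Z_n=O_p(D^2)$, which completes (5.2).

For (5.3), choose $N$ so large that $h^N=O(\sigma_n)$. Let primes refer to an independent second sample. The difference $\hat g_n-\hat g_n'$ satisfies (4.10) with $w=\hat f_n'$ and $\rho=P_n-P_n'$. By (5.5) for the second sample, Proposition 1 applies with probability tending to one. It gives

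$$\sup_{B(0,s)}|v-v'|\le Cs^kD^*\quad(1\le s\le R),\qquad\text{where } D^*=O_p(\sigma_n).$$

Subtract the two copies of (5.8), and use (5.6) together with

$$|\Psi(v)-\Psi(v')|\le|v-v'|\,(|e^v-1|+|e^{v'}-1|).$$

This gives $Z_n-Z_n'=O_p\{\sigma_n(b_n+\sigma_n)\}=o_p(\sigma_n)$.

If $\mu_n$ is a median of $Z_n$, then $\Pr(|Z_n-\mu_n|>t)\le2\Pr(|Z_n-Z_n'|>t)$. So (5.3) holds with $a_n=E\tilde f_n(x)+a\mu_n$. By (5.1) and the decay of $\kappa$, we have $E\tilde f_n(x)\to a$ and $\sigma_n^{-2}\operatorname{var}\tilde f_n(x)\to a\int\kappa^2$. Also $\mu_n\to0$ by (5.2). Normality follows from Lindeberg's theorem, since $\kappa$ is bounded and $nh^d\to\infty$. □

## 6. Rates of convergence and contaminated data

When $\log f$ is smooth, the same argument gives a finite sample inequality that holds for every data set. Let $\Omega$ be the cube, let $0<s\le m$, and put $k=\lceil s\rceil-1$. Assume that

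(6.1) $\log f$ extends to a function on $\mathbb R^d$ whose derivatives of orders $0,\dots,k$ are bounded by $A$, those of order $k$ being Hölder continuous with exponent $s-k$ and constant $A$.

**THEOREM D.** *Assume (6.1), and let $h=\lambda^{1/2m}\le1$. For every finitely supported probability measure $Q$ on the cube,*

$$(6.2)\qquad \int|\hat f-f|\le C\{h^s+\Gamma_h(Q)\},$$

*where $\Gamma_h$ is defined in (4.14) and $C$ depends only on $d,m,s,A$. In particular, suppose that $n$ independent observations are drawn from $f$, and that at most $\alpha n$ of them are then moved to other points of the cube, by any rule that may depend on the sample. If $\lambda=n^{-2m/(2s+d)}$, the estimate from the altered data satisfies*

$$(6.3)\qquad E\int|\hat f-f|\le C\{n^{-s/(2s+d)}+\alpha\}.$$

PROOF. The left side of (6.2) is at most 2, so we may assume that $h$ and $\Gamma=\Gamma_h(Q)$ are below a small constant. Lemma 2 with $r=1$ gives

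$$\int p^2dQ\ge\int p^2f-C\Gamma\sup_\Omega p^2\ge c\sup_\Omega p^2$$

for polynomials $p$ of degree below $m$. Thus (4.3) holds with uniform constants. By (4.5) and (4.6), $\lambda\|\hat g\|_{H^m(\Omega)}$ is uniformly small when $h$ is small.

Let $g_0$ be the convolution of the extended $\log f$ with $\psi_h$. Here $\psi$ is smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,m-1$. Taylor's theorem gives

$$|g_0-\log f|\le Ch^s,\qquad |\nabla^mg_0|\le Ch^{s-m}.$$

Equation (4.10) holds with $r_0=1$, $v=\hat g-g_0$, $w=e^{g_0}$ and

$$\rho(\phi)=\int\phi\,d(Q-P)+\int(f-e^{g_0})\phi-\lambda\langle g_0,\phi\rangle .$$

We have $w\ge a$ for a constant $a\in(0,1]$, so $h\le h_a\le Ch$. The quantity $y(1)$ is uniformly small. By Lemma 2, for $h\le r\le1$,

$$[\rho]_{x,r}\le Cr^{-d}\int_{B(x,2r)}F+Ch^s .$$

Proposition 1, with $N=m$, therefore applies wherever $MF(x)$ is below a small constant. The remaining points have total measure at most $C\Gamma$. Since $f$ is bounded, they contribute at most $C\Gamma$ to $\int(f-\hat f)^+$. Where the proposition applies,

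$$\{f(x)-\hat f(x)\}^+\le C\{h^s+|v(x)|\}\le Ch^s+C\sum_{j\ge0}2^{-jm}(2^jh)^{-d}\int_{B(x,2^{j+2}h)}F .$$

Integrating over $x$ proves (6.2).

Let $P_n$ be the empirical distribution of the unaltered sample. Then $E\Gamma_h(P_n)\le C(nh^d)^{-1/2}$ by (5.4). By (4.2) and Fubini's theorem, $\Gamma_h(Q)\le\Gamma_h(P_n)+C\alpha$. This proves (6.3). □

The first term in (6.3) is the classical minimax rate for smoothness $s$. A term of order $\alpha$ is the standard price of contamination; Chen, Gao and Ren (2016) attain it in Huber's model with estimates built from robust tests. Theorem D shows that, for the densities in (6.1), ordinary penalized likelihood attains it without modification and without knowledge of $\alpha$.
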